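# Competitive Sequencing with Observable Crashes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contract scheduling, an algorithm whose running time must be fixed in advance is executed repeatedly, so that a good result is available whenever the system is interrupted. Angelopoulos, Arsénio and Kamali introduced a robust, fault-tolerant version on $p$ processors: minimize the acceleration ratio under $f$ faults, while keeping it at most $r$ under $p-1$ faults. They found the optimal *static* schedule. We ask how far their bound can be improved by deterministic *adaptive* schedules, which may abort and restart executions in response to crashes. We assume that results already delivered survive a crash.

Let $\varphi=(f+1)/p$. For $\varphi\le 2/7$, we show that the tradeoff with robustness disappears. For every $r\ge4$, the optimal ratio is $e^{H(\varphi)+O(\varphi^2)}$, where $H$ is the binary entropy in nats, whereas the static optimum for $r=4$ is $2^{1+\varphi}$. If also $f+1\ge p^{2/3}$, the error term is $o(\varphi^2)$ as $\varphi\to0$, which no static schedule achieves even without robustness. Next, for all $r\ge4$ and $p-f\ge2$, we prove that the optimal ratio is
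$$4-\Theta\Big(1\big/\log^2\tfrac{2}{1-\varphi}\Big),$$
compared with $4-\Theta(1-\varphi)$ for static schedules. Our schedules only read the length of the best result delivered so far. Our lower bounds hold even if every crash is reported immediately.

**Keywords:** Contract scheduling, competitive analysis, fault tolerance, robustness, adaptivity.

## 1. Introduction

A real-time system may be asked for its answer at a moment that it cannot foresee. Many useful algorithms, however, are *contract algorithms*: they receive a time budget as input, and produce nothing of value if stopped early. Russell and Zilberstein [1] showed how to make such an algorithm interruptible by running it repeatedly with growing budgets. Each execution is called a *contract*, and its budget is its *length*. If $\ell(T)$ is the largest length completed by time $T$, the schedule is evaluated by its *acceleration ratio*
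$$\sup_T \frac{T}{\ell(T)}. \tag{1}$$
On one processor, doubling the lengths gives ratio 4, and this is optimal.

Parallelism allows smaller ratios. Optimal multi-processor schedules were obtained by Bernstein et al. [2] and, for several problem instances, by López-Ortiz et al. [3]. Unreliable and redundant executions were considered in [4]. Kupavskii and Welzl [5] settled the related problem of searching with faulty robots, and [6] analyzed fault-tolerant parallel bidding. Recent work addresses predictions that change over time [7] and randomization [8]. Reassigning work after crashes is a classical subject in distributed computing [9], but we know of no analysis of it under the acceleration ratio.

### 1.1. Competitive sequencing with crashes

Our starting point is the problem $\mathrm{RFT}(r,p,f)$ of Angelopoulos, Arsénio and Kamali [10]. There are $p$ processors, any of which may stop working. The acceleration ratio must be at most $r\ge4$ as long as one processor survives. Subject to this, one minimizes the ratio under at most $f<p$ faults. Throughout, we write
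$$\varphi=\frac{f+1}{p}.$$

The schedules of [10] are *static*: each processor follows a sequence of contracts fixed in advance. Let $\zeta_{1,r}\le\zeta_{2,r}$ be the roots of $\zeta^2-r\zeta+r$. By [10, Theorems 22 and 24], the static optimum is
$$\mathsf S(r,p,f)=\min_{\zeta_{1,r}\le B\le\zeta_{2,r}}\frac{B^{1+\varphi}}{B-1}. \tag{2}$$
For $r=4$ it equals $2^{1+\varphi}$. Without a robustness requirement ($r=\infty$), it equals
$$G(\varphi)=\frac{(1+\varphi)^{1+\varphi}}{\varphi^\varphi}.$$
Robustness is therefore costly. As $\varphi\to0$ we have $G(\varphi)\to1$, but (2) stays above $\zeta_{1,r}>1$ for every finite $r$.

An interruptible system must keep its best result available. If the processors can read that result, they can notice that an expected improvement has not arrived, and change their plans. We study such *adaptive* schedules, and denote their optimal ratio by $\mathsf A(r,p,f)$.

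We make two assumptions: a running contract may be aborted, and a result that has been delivered survives the crash of its processor. Neither affects (2), because the worst crashes for a static schedule occur at time 0. The second assumption is necessary for adaptivity to matter. Without it, the adversary could postpone all crashes until the interruption.

### 1.2. Contribution

**Results.** All results concern deterministic schedules under the two assumptions above.

Our first result is that adaptivity makes robustness free over a wide range. If $\varphi\le2/7$, then $\mathsf A(r,p,f)$ is the same for every $r\ge4$ (Theorem 4).

Our second result estimates this common value. Let $H(\varphi)=-\varphi\ln\varphi-(1-\varphi)\ln(1-\varphi)$. For $\varphi\le1/2$, no adaptive schedule has ratio below $e^{H(\varphi)}$ (Theorem 5). For $\varphi\le2/7$, this is tight within a factor $e^{1.02\varphi^2}$. If moreover $f+1\ge p^{2/3}$, we construct a schedule that removes the $\varphi^2$ term as $\varphi\to0$ (Theorem 8).

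Our third result determines, up to constant factors, the gain over a single reliable processor. For all $r\ge4$ and $p-f\ge2$, this gain is $\Theta(1/\log^2\frac{2}{1-\varphi})$ (Theorem 13). Thus, to guarantee ratio $4-\varepsilon$ for small $\varepsilon$, a large static system needs a $\Theta(\varepsilon)$ fraction of its processors to survive. For an adaptive system, a fraction $\exp(-\Theta(1/\sqrt\varepsilon))$ is necessary and sufficient.

| Regime | Static, $r=4$ | Static, $r=\infty$ | Adaptive, any $r\ge4$ |
|---|---|---|---|
| $\varphi\to0$, $f+1\ge p^{2/3}$ | $2^{1+\varphi}$ | $e^{H(\varphi)+\varphi^2+O(\varphi^4)}$ | $e^{H(\varphi)+o(\varphi^2)}$ |
| $\varphi\to1$, $p-f\ge2$ | $4-\Theta(1-\varphi)$ | $4-\Theta(1-\varphi)$ | $4-\Theta(1/\log^2\frac1{1-\varphi})$ |

*Table 1: Optimal acceleration ratios. The static values follow from [10].*

In both regimes of Table 1, a 4-robust adaptive schedule eventually beats every static schedule, including those with no robustness guarantee.

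**Techniques.** The entropy bound uses a multiple-covering argument in the spirit of [5]. The new difficulty is that an aborted contract provides insurance without consuming its full length. The matching schedule uses primary executions with cancellable backups, a familiar device in real-time systems [11]. Its analysis shows that attacks on the primaries free enough processors to pay for the backups that can no longer be cancelled.

Corrections of order $1/\log^2D$ are known for searching within a bounded distance $D$ [12, 13]. They arise because a doubling-like strategy can beat its limiting ratio by $\varepsilon$ for about $1/\sqrt\varepsilon$ rounds. Our horizon is unbounded, and the logarithm of the number of processors plays the role of the number of rounds. The schedule loses ground only when half of its remaining processors crash. Conversely, the adversary keeps a group of nearly synchronized processors, and we bound how quickly this group shrinks.

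## 2. Preliminaries

A contract with start time $s$ and length $y$ is *due* at time $s+y$. A processor runs at most one contract at a time. It may idle, and it may abort a contract, in which case the contract yields nothing.

A crash is permanent and destroys the running contract, even if it occurs exactly at the due time. At any instant, crashes take effect first, then completions, and then scheduling decisions. As in [10, Eq. (3)], a result of length 1 is available initially. Thus $\ell(t)$ is the maximum of 1 and all lengths completed by time $t$.

A *crash pattern* specifies which processors crash and when. An *adaptive schedule* assigns a run to each crash pattern, such that patterns that agree up to time $t$ have runs that agree up to time $t$. In each run, only finitely many contracts start in any bounded interval. A schedule is *output-driven* if its decisions depend only on the history of $\ell$.

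The *$f$-ratio* of a schedule is the supremum of (1) over patterns with at most $f$ crashes. The schedule is *$r$-robust* if its $(p-1)$-ratio is at most $r$. We define $\mathsf A(r,p,f)$ as the infimum of the $f$-ratios of $r$-robust adaptive schedules.

**Property 1.** *A schedule has $f$-ratio at most $c$ if and only if, in every run with at most $f$ crashes and for every $L\ge1$, a contract longer than $L$ completes by time $cL$. In that case, $t<c\,\ell(t)$ at all times in these runs.*

*Proof.* If no such contract completes, then $\ell(t)\le L$ for some $t>cL$, so the ratio exceeds $c$. Conversely, applying the condition with $L=\ell(t)$ gives $t<c\,\ell(t)$. ∎

Both lower bounds use the following adversary. The *$L$-attack from time $t$* extends a pattern whose crashes all precede $t$. From time $t$ on, whenever a contract longer than $L$ is about to complete and fewer than $f$ processors have crashed, the attack crashes its processor. Simultaneous contracts are handled one at a time. This is well defined, since a crash does not change the earlier part of the run.

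For completeness, we recall the static upper bound of [10].

**Property 2.** *There is a static schedule of $f$-ratio at most $G(\varphi)$.*

*Proof.* Let $b^p=1+1/\varphi$. For $n\ge0$, assign a contract of length $b^n$ to processor $n\bmod p$, without idle time. It is due before $b^{n+p}/(b^p-1)$. Given $L\ge1$, take the least $n$ with $b^n>L$. Contracts $n,\dots,n+f$ run on distinct processors and are due before $Lb^{p+f+1}/(b^p-1)=G(\varphi)L$. At least one of them completes. ∎

The function $G$ is increasing, with $G(2/7)<1.98$ and $G(1)=4$. We also have
$$\ln G(\varphi)-H(\varphi)=(1+\varphi)\ln(1+\varphi)+(1-\varphi)\ln(1-\varphi)=\sum_{k\ge1}\frac{\varphi^{2k}}{k(2k-1)}. \tag{3}$$
Finally, $\zeta_{1,r}+\zeta_{2,r}=\zeta_{1,r}\zeta_{2,r}=r$ and $1<\zeta_{1,r}\le2\le\zeta_{2,r}$.

## 3. Robustness at no cost

In a static $r$-robust schedule, every processor must be $r$-robust by itself. An adaptive schedule only needs to keep the option of becoming robust later. The relevant threshold is $t/\ell(t)=\zeta_{2,r}$, which also appears as a necessary condition in the proof of [10, Theorem 5].

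**Lemma 3.** *Suppose that $\ell(t_0)=L$ and $t_0=\zeta_{2,r}L$. Let every processor abort at time $t_0$ and then run contracts of lengths $\zeta_{1,r}L,\ \zeta_{1,r}^2L,\dots$ If some processor never crashes, then $t/\ell(t)\le r$ for all $t\ge t_0$.*

*Proof.* Since $\zeta_{1,r}+\zeta_{2,r}=\zeta_{1,r}\zeta_{2,r}$, induction shows that the $i$-th contract is due at $\zeta_{2,r}\zeta_{1,r}^iL$. While it runs, $\ell(t)\ge\zeta_{1,r}^{i-1}L$. The ratio is therefore at most $\zeta_{1,r}\zeta_{2,r}=r$. ∎

**Theorem 4.** *If $G(\varphi)\le\zeta_{2,r}$, then*
$$\mathsf A(r,p,f)=\mathsf A(\infty,p,f)\le G(\varphi).$$
*In particular, this holds for every $r\ge4$ if $\varphi\le2/7$, and for all $p$ and $f$ if $r\ge16/3$.*

*Proof.* By Property 2, the infimum defining $\mathsf A(\infty,p,f)$ may be restricted to schedules of $f$-ratio at most $\zeta_{2,r}$. Follow such a schedule until the first time at which $t=\zeta_{2,r}\ell(t)$, if there is one, and then apply Lemma 3.

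The function $t/\ell(t)$ starts at 0 and has only downward jumps, so it stays below $\zeta_{2,r}\le r$ until the switch. The new schedule is therefore $r$-robust. By Property 1, the switch never occurs in a run with at most $f$ crashes, so the $f$-ratio is unchanged.

The last statement follows from $G(2/7)<2$ and $\zeta_{2,16/3}=4$. ∎

Note that this transformation keeps a schedule output-driven.

## 4. Sequencing with few crashes

### 4.1. An entropy lower bound

**Overview of the proof.** A schedule with ratio below 2 cannot wait for a contract to fail before starting its replacement. Hence, even in the run without crashes, $f+1$ suitable contracts must be in progress at all times. On a logarithmic time scale, each contract is suitable for only a small fraction of the time during which it occupies a processor.

**Theorem 5 (Lower bound).** *If $\varphi\le1/2$, then every adaptive schedule has $f$-ratio at least $e^{H(\varphi)}$.*

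*Proof.* Suppose that the $f$-ratio is at most $c$, where $1<c<e^{H(\varphi)}\le2$. Put $\eta=H(\varphi)-\ln c>0$.

In the run without crashes, say that a contract *covers* $L\ge1$ if it starts before time $L$, is still running at time $L$, is longer than $L$, and is due by $cL$.

We claim that every $L\ge1$ is covered at least $f+1$ times. Apply the $L$-attack from time 0. By Property 1, a contract longer than $L$ completes by time $cL$, so $f$ others have been destroyed by then. These $f+1$ contracts are due after $L$, and they start before $(c-1)L\le L$. The attack causes no crash up to time $L$. Hence the same contracts are running at time $L$ in the run without crashes, which proves the claim.

Fix $N>1$, and let $\mu$ be the measure $dL/L$. Consider a contract that covers a nonempty set $I\subseteq[1,N]$. Let $s$ be its start time, $y$ its length, and $a$ the time at which it completes or is aborted. Put $z=\min\{y,a,N\}$. Then $z>s$ and $I\subseteq[(s+z)/c,\,z]$, so
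$$\mu(I)\le\ln\frac{cz}{s+z}\le\ln c<1. \tag{4}$$

At most $p$ such contracts have $s<1$, because all of them are running at time 1. For the others, the weighted AM–GM inequality gives
$$s+z\ge\Big(\frac s\varphi\Big)^{\varphi}\Big(\frac z{1-\varphi}\Big)^{1-\varphi}=e^{H(\varphi)}s^\varphi z^{1-\varphi}.$$
Thus $\mu(I)+\eta\le\varphi\ln(z/s)$ by (4). Since $\mu(I)<1$, it follows that
$$(1+\eta)\,\mu(I)\le\varphi\ln(z/s).$$

On each processor, the intervals $[s,z]$ of these contracts lie in $[1,N]$ and have disjoint interiors. Summing over all contracts gives
$$(f+1)\ln N\le p+\frac{\varphi p}{1+\eta}\ln N.$$
As $\varphi p=f+1$, this is false for large $N$. ∎

Theorems 4 and 5, together with (3), yield:

**Corollary 6.** *If $r\ge4$ and $\varphi\le2/7$, then*
$$H(\varphi)\le\ln\mathsf A(r,p,f)\le H(\varphi)+1.02\,\varphi^2.$$

**Example 7.** For $r=4$, $p=100$ and $f=4$, the optimal static ratio is $2^{1.05}>2.07$. The optimal adaptive ratio lies between $1.219$ and $1.223$.

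### 4.2. A schedule that approaches the entropy bound

The upper bound in Corollary 6 never aborts a contract unless more than $f$ processors crash. One might expect it to be optimal. The next theorem shows that, when $f$ is large enough, it is the entropy bound that has the correct second-order term.

**Theorem 8.** *There are absolute constants $\varphi_0,C>0$ such that, whenever $\varphi\le\varphi_0$ and $f+1\ge p^{2/3}$, there is a 4-robust, output-driven schedule of $f$-ratio at most*
$$\exp\big(H(\varphi)+C\varphi^{7/3}\ln(1/\varphi)\big).$$

**Overview of the proof.** Small teams of *leaders* start their contracts very early. Large teams of *backups* start much later, and are cancelled when the leaders deliver. If a whole leader team crashes, its backups must finish. This delays their next assignment, and we absorb the delay by slightly shortening later backup contracts. Each such failure also proves that the adversary has spent some crashes, so all backup teams can shrink. After a limited number of failures, the released processors suffice to prevent any further delay.

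*Proof.* Write $m=f+1$ and $x=1/\varphi=p/m$. The hypotheses say that $x$ is large and $m\ge x^2$. Define the integers
$$h=\lceil x^{1/3}\rceil,\qquad j=\lfloor hx\rfloor-8,\qquad n=\lceil m/h\rceil,\qquad \kappa=\Big\lceil\frac{n}{jh}\Big\rceil,$$
and the reals
$$\rho=x^{1/j},\qquad\beta=1-x^{-3},\qquad\sigma=\frac{4h^2}{x^3},\qquad\gamma=\beta+\frac1x+\sigma,\qquad c=\frac{\rho^h\gamma}{\beta}.$$
For large $x$ we have $h\le j$, $c\le2$, and
$$1<\gamma<\gamma/\beta\le1+2/x\le\rho^h. \tag{5}$$
We also have
$$jn+3jh\kappa\le(j+3)n+3jh\le p-\frac{5m}{h}+hx+3h^2x\le p, \tag{6}$$
because $h^2x+3h^3x=(3+o(1))x^2$ and $m\ge x^2$.

*The schedule.* For each $i\ge1$ there is a leader team and a backup team. A counter $w$, initially 0, records the number of leader teams that have failed.

- **Leader team $i$** has $h\kappa$ members. It is formed at time $\rho^{i-3j}=\rho^i/x^3$, and each member runs a contract of length $\beta\rho^i$, due at $\rho^i$. If $\ell(\rho^i)\ge\beta\rho^i$, the team *succeeds* and is dissolved. Otherwise it *fails*. All its members have then crashed, and they are permanently *discarded*.

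- **Backup team $i$** is *late* if leader team $i-j$ exists and is among the first $h^2$ teams to fail. The backup team is formed at time $s_i=\gamma\rho^i/x$ if it is late, and at time $s_i=\rho^i/x=\rho^{i-j}$ otherwise. Each member runs a contract of length
$$y_i=\min\{\beta\rho^i,\ cy_{i-h}-s_i\},$$
where $y_i=\beta\rho^i$ for $i\le0$. If leader team $i$ succeeds, backup team $i$ aborts and is dissolved at time $\rho^i$. Otherwise it is dissolved at time $\gamma\rho^i$.

- Every existing backup team has $n-w\kappa$ members. When $w$ increases, each of these teams releases $\kappa$ members, who abort their contracts.

New teams are formed from processors that are neither discarded nor in a team. Some of these may have crashed unnoticed. Dissolutions and releases precede formations at the same instant. The due time of backup team $i$ satisfies
$$s_i+y_i\le cy_{i-h}\le\gamma\rho^i. \tag{7}$$
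If $wh\kappa>f$, the schedule stops. This cannot happen with at most $f$ crashes, and until it happens we have $n-w\kappa\ge1$.

*The lengths remain large.* Let $e_i=\beta-y_i/\rho^i$. Let $\chi_i=1$ if backup team $i$ is late, and $\chi_i=0$ otherwise. For $i\ge1$, the definitions give
$$e_i=\max\Big\{0,\ \frac\gamma\beta e_{i-h}-\sigma+\chi_i\frac{\gamma-1}{x}\Big\}.$$
If $e_{i-h}\le2h^2/x^2$, then (5) and the choice of $\sigma$ imply $e_i\le e_{i-h}+2\chi_i/x^2$. At most $h^2$ teams are late, and $e_i=0$ for $i\le0$. By induction, $e_i\le2h^2/x^2$ for all $i$. In particular, $y_i\ge\rho^i/2$.

*There are enough processors.* At most $3j$ leader teams exist at any time, and $wh\kappa$ processors are discarded. By (5), backup team $i$ exists only within $[\rho^{i-j},\rho^{i+h})$.

While $w\le h^2$, backup team $i$ is dissolved no later than team $i+j$ is formed. Hence at most $j$ backup teams coexist, and the number of processors in use or discarded is at most
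$$3jh\kappa+j(n-w\kappa)+wh\kappa\le3jh\kappa+jn.$$
When $w>h^2$, at most $j+h$ backup teams coexist, and this number is at most
$$3jh\kappa+(j+h)(n-w\kappa)+wh\kappa=3jh\kappa+jn+(hn-jw\kappa).$$
The last term is nonpositive, since $jh^2\kappa\ge hn$. In both cases, (6) shows that $p$ processors suffice.

*The $f$-ratio is at most $c$.* Consider a run with at most $f$ crashes, and let $L\ge1$. Suppose that no contract longer than $L$ completes by time $cL$.

In each residue class modulo $h$, choose the least $i$ with $y_i>L$. Then $i\ge1$ and $y_{i-h}\le L$. By (7), backup team $i$ is due in $(L,cL]$, and it starts before $(c-1)L\le L$. It is not dissolved before its due time. Indeed, that would mean $\rho^i\le cL$ and $\ell(\rho^i)\ge\beta\rho^i\ge y_i>L$, contrary to our assumption.

Let $w$ be the value of the counter at time $cL$. In each of the $h$ chosen teams, at least $n-w\kappa$ members stay until the due time. None of them completes, so they have all crashed. These processors are distinct, since the teams coexist at time $L$.

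The $wh\kappa$ processors discarded by time $cL$ have also crashed. At time $L$, each of them was already discarded or belonged to a leader team, because a leader team due by $cL$ is formed by $cL/x^3<L$. They are therefore different from the backups just counted. In total, there are at least
$$h(n-w\kappa)+wh\kappa=hn\ge f+1$$
crashes, a contradiction. By Property 1, the $f$-ratio is at most $c$.

*The value of $c$.* We have $h/j=\varphi+O(\varphi^{7/3})$ and $\gamma/\beta=1+\varphi+O(\varphi^{7/3})$. Therefore
$$\ln c=\varphi\ln(1/\varphi)+\ln(1+\varphi)+O\big(\varphi^{7/3}\ln(1/\varphi)\big).$$
Since $\ln(1+\varphi)=-(1-\varphi)\ln(1-\varphi)+O(\varphi^3)$, this is the stated bound.

The schedule is output-driven and $c\le2$, so the transformation in the proof of Theorem 4 makes it 4-robust. ∎

## 5. Sequencing with many crashes

If $f=p-1$, the adversary can leave a single processor at time 0, so the optimal ratio is 4. We now determine the order of the gain when at least two processors are guaranteed to survive.

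Both bounds rest on the following computation. Fix $c<4$, and suppose that a single processor is free at time $uL$, when the best result has length $L$. To maintain ratio $c$, its next contract can have length at most $(c-u)L$. After this contract, the ratio of time to best length is at least
$$F(u)=\frac{c}{c-u}=u+\frac{Q(u)}{c-u},\qquad\text{where } Q(u)=\Big(u-\frac c2\Big)^2+\frac{c(4-c)}{4}. \tag{8}$$
Since $Q$ is positive, this ratio drifts upward. When $c$ is close to 4, the drift near $u=2$ is very slow.

### 5.1. The upper bound

**Theorem 9.** *Let $p-f\ge2$ and $W=\lceil\log_2\frac1{1-\varphi}\rceil$. There is a 4-robust, output-driven schedule of $f$-ratio at most $4-1/(100W^2)$.*

**Overview of the proof.** Half of the processors run a slightly shorter contract, which gives them a head start on the next one. If neither half crashes entirely, the head start cancels the drift in (8). The adversary can force a loss only by destroying an entire half, and it can afford to do so fewer than $W$ times.

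*Proof.* Let $\theta=1/(10W)$, $\varepsilon=\theta^2$ and $c=4-\varepsilon$. We first note that
$$u<F(u)\le u+\varepsilon\qquad\text{for }u\in[2-\theta,2]. \tag{9}$$
Indeed, with $u=2-v$,
$$F(u)-u=\frac{v^2+\varepsilon-\varepsilon v}{2+v-\varepsilon}.$$
This is positive, and it is at most $\varepsilon$ exactly when $(v-\varepsilon)^2\le\varepsilon$, which holds for $v\in[0,\theta]$.

Define $u_w=2-\theta+10w\varepsilon$, so that $u_W=2$. The schedule maintains a counter $w$, initially 0, and a set $P$ containing every processor that has not crashed. Initially $P$ contains all processors.

While $w<W$, the schedule works in phases. Before each phase, all processors idle until $t/\ell(t)=u_w$. Rescale so that the phase starts at time $u=u_w$ with $\ell=1$, and put
$$y=c-u,\qquad z=c(y-1).$$
Then $1.9\le y-9\varepsilon<y<z\le4.4$. Split $P$ into sets $P_1,P_2$, each of size at most $\lceil|P|/2\rceil$.

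- The processors of $P_1$ run lengths $y-9\varepsilon$ and then $z$. These are due at $c-9\varepsilon$ and $cy-9\varepsilon$.
- The processors of $P_2$ run lengths $y$ and then $z$. These are due at $c$ and $cy$.

Assume that some processor never crashes. There are three cases, which can be distinguished by reading $\ell$. In each we use (9), the bound $u\le2-10\varepsilon$, and the identity $cy/z=F(F(u))$.

*Case 1: $\ell(c)<y$.* All of $P_2$ has crashed, so $P_1$ contains a survivor and $\ell(c)=y-9\varepsilon$. End the phase at time $c$. The current ratio is
$$\frac{c}{y-9\varepsilon}=F(u+9\varepsilon)\le u+10\varepsilon=u_{w+1}.$$
Replace $P$ by $P_1$ and increment $w$.

*Case 2: $\ell(c)=y$ and $\ell(cy-9\varepsilon)=z$.* End the phase at time $cy-9\varepsilon$. The current ratio is
$$F(F(u))-\frac{9\varepsilon}{z}\le u+2\varepsilon-2\varepsilon=u_w.$$
Leave $P$ and $w$ unchanged.

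*Case 3: $\ell(c)=y$ and $\ell(cy-9\varepsilon)<z$.* All of $P_1$ has crashed, so a survivor in $P_2$ delivers length $z$ at time $cy$. End the phase then. The current ratio is $F(F(u))\le u+2\varepsilon\le u_{w+1}$. Replace $P$ by $P_2$ and increment $w$.

All running contracts are aborted when a phase ends. In every case, the ratio is then at most $u_w$ for the updated $w$, so the next idle period is well defined. Each phase multiplies $\ell$ by at least $1.9$. Throughout a phase we have $t/\ell(t)\le c$: the phase continues beyond time $c$ only if $\ell(c)=y$, and it ends by time $cy$.

If $w$ reaches $W$, idle until $t=2\ell(t)$ and apply Lemma 3 with $r=4$. This makes the schedule 4-robust. At that point,
$$|P|\le\lceil p/2^W\rceil\le p(1-\varphi)=p-f-1,$$
so more than $f$ processors have crashed. Hence the $f$-ratio is at most $c$. ∎

### 5.2. The lower bound

**Overview of the proof.** The adversary maintains a group of processors that have no head start on any long contract. An attack forces many of them to bring a long contract to its due time. We select those whose due times fall in one narrow window, and stop the attack just before that window. The selected processors again have no head start, and they behave almost like the single processor in (8). We accept a sparse window only if it is far from the deadline, in which case the scheduler loses correspondingly more ground.

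**Analysis.** Fix an adaptive schedule of $f$-ratio at most $c$, where $3\le c<4$, and let $q=p-f$.

**Definition 10.** A *position* $(\pi,t,\lambda,P)$ consists of a time $t\ge0$, a length $\lambda\ge1$, a pattern $\pi$ of at most $f$ crashes that all precede $t$, and a set $P$ of processors that do not crash in $\pi$. In the run of $\pi$, we require that:

1. no contract longer than $\lambda$ completes before time $t$;
2. every contract longer than $\lambda$ that a processor of $P$ starts before $t$ is aborted before $t$.

The *lag* of the position is $u=t/\lambda$, and its *size* is $|P|$.

Taking $t=0$, $\lambda=1$ and no crashes gives a position of lag 0 and size $p$.

**Lemma 11.** *Suppose that there is a position of lag $u$ and size $M\ge2q$, and let $\omega\in(0,1]$. Then there is an integer $j\ge0$ with $c-j\omega-u>1$, and a position with*
$$\text{lag }\ u'=\frac{c-(j+1)\omega}{c-j\omega-u}\qquad\text{and size at least}\qquad\frac{M}{2(j+1)(j+2)}.$$

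*Proof.* Let $(\pi,t,\lambda,P)$ be the position. Extend $\pi$ to a pattern $\pi^*$ by the $\lambda$-attack from time $t$. From now on, measure time in units of $\lambda$, so that $t=u$.

By Property 1, a contract longer than 1 completes by time $c$ in the run of $\pi^*$. By condition 1, this does not happen before $u$. Hence all $f$ crashes have occurred by time $c$, and the attack has crashed at least $M-q\ge M/2$ processors of $P$. By condition 2, the destroyed contracts of these processors started at time $u$ or later. Their due times therefore lie in $(u+1,c]$.

For $j\ge0$, define the window $I_j=(c-(j+1)\omega,\ c-j\omega]$. Since $\sum_{j\ge0}\frac1{(j+1)(j+2)}=1$, some $I_j$ contains at least $M/(2(j+1)(j+2))$ of these due times. Let $P'$ be the corresponding set of processors, and put
$$t'=c-(j+1)\omega,\qquad\lambda'=c-j\omega-u.$$
The window meets $(u+1,c]$, so $\lambda'>1$ and $t'>u$.

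Let $\pi'$ consist of the crashes of $\pi^*$ that precede $t'$. The runs of $\pi'$ and $\pi^*$ agree before $t'$, and no processor of $P'$ crashes in $\pi'$. We verify that $(\pi',t',\lambda',P')$ is a position.

Before time $t'$, the attack has not used all its crashes, since it crashes $P'$ later. Hence no contract longer than 1 completes before $t'$, which gives condition 1.

For condition 2, consider a processor of $P'$ and its contract that is due in $I_j$. This contract is longer than $1\ge\omega$, so it starts before $t'$ and occupies the processor until $t'$. It starts no earlier than $u$, so its length is at most $\lambda'$. Every earlier contract of this processor ended before $t'$. By condition 1, any of them that was longer than $\lambda'$ was aborted. ∎

**Theorem 12 (Lower bound).** *If an adaptive schedule has $f$-ratio at most $c$, where $3\le c<4$, then*
$$\ln\frac{p}{2(p-f)}\le\frac{2880}{\sqrt{4-c}}.$$

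*Proof.* For $u\in[0,c]$, define
$$\omega(u)=\frac{Q(u)}8,\qquad\Psi(u)=\int_0^u\frac{dv}{\omega(v)}.$$
On this interval, $0<\omega(u)<1/2$ and $|\omega'(u)|<1/2$. By (8),
$$\Psi(c)\le8\int_{-\infty}^{\infty}\frac{dv}{Q(v)}=\frac{16\pi}{\sqrt{c(4-c)}}\le\frac{30}{\sqrt{4-c}}. \tag{10}$$

Start from the position of lag 0 and size $p$. As long as the size is at least $2q$, apply Lemma 11 with $\omega=\omega(u)$, where $u$ is the current lag. By the formula for $u'$, all lags lie in $[0,c)$.

Consider one step, and write $\lambda'=c-u-j\omega\in(1,4)$. The lag changes by
$$\Delta=u'-u=1-u+\frac{u-\omega}{\lambda'}.$$
We claim that
$$\Delta\ge\frac{(j+2)\,\omega}{32}. \tag{11}$$

*Case 1: $u<1$.* Since $\lambda'>1$, we have $\Delta\ge(1-\omega)/\lambda'\ge1/8$. Also $j\omega<3$, so $(j+2)\omega<4$. This gives (11).

*Case 2: $u\ge1$.* Put $y=c-u\le3$. We use $1/\lambda'\ge1/y+j\omega/y^2$, together with $u-\omega\ge1/2$ and $(1-u)y+u=Q(u)=8\omega$. These give
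$$\Delta\ge\frac{Q(u)-\omega}{y}+\frac{(u-\omega)j\omega}{y^2}\ge\frac{7\omega}{3}+\frac{j\omega}{18},$$
which again implies (11).

Using the bound on $\omega'$, then (11), and then Bernoulli's inequality, we obtain
$$\Psi(u')-\Psi(u)\ge\int_0^\Delta\frac{ds}{\omega+s/2}\ge2\ln\Big(1+\frac{j+2}{64}\Big)\ge\frac{\ln(j+3)}{32}. \tag{12}$$
In the same step, the logarithm of the size decreases by at most
$$\ln\big(2(j+1)(j+2)\big)\le3\ln(j+3)\le96\big(\Psi(u')-\Psi(u)\big).$$

By (10) and (12), the process stops after finitely many steps, at a position of size less than $2q$. Summing over the steps gives $\ln(p/(2q))\le96\,\Psi(c)$, and (10) completes the proof. ∎

We can now state the main result of this section.

**Theorem 13.** *There are absolute constants $C_1,C_2>0$ such that, for all $r\in[4,\infty]$ and all $p,f$ with $p-f\ge2$,*
$$\frac{C_1}{\ln^2\frac{2}{1-\varphi}}\ \le\ 4-\mathsf A(r,p,f)\ \le\ \frac{C_2}{\ln^2\frac{2}{1-\varphi}}.$$

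*Proof.* The left inequality follows from Theorem 9, since $W\le\log_2\frac2{1-\varphi}$.

For the right inequality, consider any schedule of $f$-ratio $c_0<4$, and put $c=\max\{c_0,3\}$. Since $q\ge2$,
$$\frac2{1-\varphi}=\frac{2p}{q-1}\le8\cdot\frac{p}{2q}.$$
Theorem 12 therefore gives $\ln\frac2{1-\varphi}\le2883/\sqrt{4-c}$. As $c_0\ge1$, we have $4-c_0\le3(4-c)$, and the claim follows. ∎

**Example 14.** Suppose that all but two of $p$ processors may crash. By (2), the optimal static ratio is $4-\Theta(1/p)$. The optimal adaptive ratio is $4-\Theta(1/\log^2p)$, with or without a robustness requirement.

## 6. Discussion

We showed that the optimal tradeoff of [10] depends strongly on the schedule being static. If completed results survive and contracts can be aborted, then reading the current output suffices to remove the cost of robustness for $\varphi\le2/7$. It also gives a much larger gain over a single processor when almost all processors may crash. Our lower bounds show that full knowledge of the crashes cannot improve either asymptotic estimate in Table 1.

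We have not determined $\mathsf A(r,p,f)$ exactly. The constants in Theorem 13 are far apart and have not been optimized. That theorem identifies the order of the gain, but gives no useful numerical estimate for moderate $\varphi$. It remains open whether $(4-\mathsf A)\ln^2\frac1{1-\varphi}$ converges as $\varphi\to1$. It is also open whether $G(\varphi)$ is exactly optimal when $f\ge1$ is fixed and $p$ is large, a range that Theorem 8 does not cover. Finally, our adversaries use their knowledge of which processors will finish first, so randomization may help against crash patterns fixed in advance.
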